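# Minimax Regret of Batched Contextual Pricing with Doubly Nonparametric Random Utility Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who personalizes prices may be able to refit the demand model only a few times. We determine what this costs in the doubly nonparametric random utility model of Chen, Chen, Gao and Li (2024). The mean utility is $\beta$-Hölder on $[0,1]^d$, the noise distribution function is $m$-Hölder with $m\ge2$, and only purchase decisions are observed. We assume bounded valuations, a strongly increasing virtual valuation, interior optimal prices, and i.i.d. contexts from an arbitrary distribution. When the horizon and class parameters are known and the Hölder radius is large enough, the minimax regret with $M$ batches is $T^{\rho_M}$ up to logarithmic factors, where

$$\rho_M=\max\Big\{\frac{1-\gamma}{1-\gamma^M},\ \frac{2m-1}{4m-3}\Big\},\qquad \gamma=\min\Big\{\frac{2\beta}{2\beta+d},\ \frac{2(m-1)}{2m+1}\Big\}.$$

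Apart from a term specific to one of their estimators, the exponent of Chen et al. is $\rho_2$. It cannot be improved by a seller who fits once, and a second fit always improves it. Finitely many batches attain the exponent of unrestricted policies exactly when $m>2$ and $d<\beta(2m-1)/(m-1)$. Otherwise order $\log\log T$ batches are necessary and sufficient. If $\beta\le m$, the same conclusions hold for uniformly distributed contexts.

## 1 Introduction

A contextual pricing rule rests on a demand model that must be learned from the seller's own sales. In a random utility model, demand is described by two objects: the customer's mean utility and the distribution of the market noise. Chen et al. (2024) treat both nonparametrically. Their policy posts uniformly random prices, estimates the two functions, and commits to the resulting price rule for the rest of an episode.

That work proves no regret lower bound. It leaves open whether its rate comes from the model or from committing after one fit. Faster policies have since been found (Fan et al., 2026; Chai et al., 2026). They revise prices many times, yet they still estimate a nonparametric utility only once, from an initial random-price sample.

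This paper computes the minimax regret exponent for every number of fits. The result shows how far the rate of Chen et al. can be improved and how much adaptivity each improvement requires.

### 1.1 Doubly Nonparametric Models with Batched Feedback

At time $t\le T$ the seller sees a context $x_t\in[0,1]^d$, drawn independently from an unknown distribution $P$. The customer's valuation is

$$v_t=\mu(x_t)+\varepsilon_t,$$

where the $\varepsilon_t$ are i.i.d., independent of the contexts, and have distribution function $F$. We scale valuations to lie in $[0,1]$ and write $S=1-F$ and $f=F'$. The seller posts $p_t\in[0,1]$ and observes $y_t=\mathbf 1\{v_t\ge p_t\}$. Expected revenue and marginal revenue are

$$\mathrm{rev}(x,p)=pS(p-\mu(x)),\qquad G(x,p)=S(p-\mu(x))-pf(p-\mu(x)).$$

If $p^*(x)$ is the optimal price, the regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\big[\mathrm{rev}(x_t,p^*(x_t))-\mathrm{rev}(x_t,p_t)\big].$$

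Let $\mathcal F_t$ be generated by the seller's random seed and the observations up to time $t$. An *$M$-batch policy* chooses times $0=t_0\le t_1\le\dots\le t_M=T$, where $t_j$ may depend on $\mathcal F_{t_{j-1}}$. For $t_{j-1}<t\le t_j$, the price $p_t$ may depend on $\mathcal F_{t_{j-1}}$ and on $x_1,\dots,x_t$. Explore-then-commit with a preset exploration length has $M=2$. Every policy is a $T$-batch policy.

### 1.2 Main Contributions

Define

$$\gamma_\mu=\frac{2\beta}{2\beta+d},\qquad \gamma_F=\frac{2(m-1)}{2m+1},\qquad \gamma=\gamma_\mu\wedge\gamma_F,\qquad \gamma_0=\frac{2m-2}{2m-1}.$$

Then $\gamma<\gamma_0<1$, and the exponent in the abstract is

$$\rho_M=\frac{1}{1+\min\{\gamma+\gamma^2+\dots+\gamma^{M-1},\ \gamma_0\}}.\tag{1}$$

Under Assumptions 1–3 of Section 3, Theorem 2 gives an $M$-batch policy with regret $\tilde O(T^{\rho_M})$. Theorem 3 gives a matching lower bound for large enough Hölder radius, even when batch lengths depend on the data. There are three consequences.

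First, $\rho_2=\frac{2m+1}{4m-1}\vee\frac{d+2\beta}{d+4\beta}$. Both terms of Chen et al. are therefore unavoidable with two batches, whatever exploration prices and estimators are used. This holds even for uniform contexts.

Second, $\rho_3<\rho_2$ always, and $\rho_M$ decreases to

$$\rho_\infty=\frac{d}{d+2\beta}\vee\frac{2m-1}{4m-3}.$$

The best earlier bound that we know for this model, due to Fan et al. (2026), holds for unrestricted policies (Table 1). Finitely many batches beat it by a polynomial factor whenever $d>\beta/(m-1)$. Three batches do so whenever $d\ge3\beta/(m-1)$.

Third, the gain from adaptivity can stop after finitely many batches. For example, if $d\le3\beta/(m-1)$, three batches attain $\rho_\infty$ exactly when $m\ge5/2$. No fixed number attains it when $m=2$.

| Paper | Batches | Context distribution | Regret exponent |
|---|---|---|---|
| Chen et al. (2024), $\beta\in\{2,4\}$ | two per doubling episode | smooth density, bounded above and below | $\frac{2m+1}{4m-1}\vee\frac{d+2\beta}{d+4\beta}$, and $\vee\frac7{13}$ if $\beta=4$ (upper bound) |
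| Fan et al. (2026) | unrestricted | density condition | $\frac{2m-1}{4m-3}\vee\frac{d+2\beta}{d+4\beta}$ (upper bound) |
| This work | any $M\ge2$ | arbitrary | $\rho_M$ (upper and lower bounds) |

*Table 1: Regret for a $\beta$-Hölder mean utility and an $m$-Hölder noise distribution. Fan et al. assume quadratic growth of the revenue loss, which is weaker than our Assumption 3.*

### 1.3 Literature and Organization

**Pricing under random utility models.** Javanmard and Nazerzadeh (2019) learn a linear utility from near-optimal prices when $F$ is known. For unknown $F$, Fan, Guo and Yu (2024) use uniformly random prices and obtain the exponent $\frac{2m+1}{4m-1}$. Wang and Chen (2025) obtain $3/5$ for $m=2$.

Fan et al. (2026) show that $\frac{2m-1}{4m-3}$ is the minimax exponent for linear utilities, with a lower bound on finitely supported contexts. That term of (1) is theirs. We derive it again in our class, and also for uniform contexts when $\beta\le m$. Chai et al. (2026) exploit feature diversity. Tullii et al. (2024) and Gong et al. (2026) drop shape restrictions on revenue, and the latter also correct the first-order effect of utility errors. None of these papers characterizes regret under a batch constraint.

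**Batched learning.** Perchet et al. (2016) and Gao et al. (2019) study batched bandits, where the optimal rate needs order $\log\log T$ batches. Cheung et al. (2017) limit the number of price changes under finitely many demand hypotheses. The closest work is Jiang and Ma (2024), who find an exponent of the form $\frac{1-\gamma}{1-\gamma^M}$ for two-armed nonparametric bandits. Our treatment of data-dependent batch lengths follows Gao et al. and Jiang and Ma. The additional difficulty in pricing is that the actions producing little regret also reveal little about the slope of demand, and that $\mu$ and $F$ must be refined together.

**Estimation tools.** To handle arbitrary context distributions we combine barycentric spanners (Awerbuch and Kleinberg, 2008), sample compression (Littlestone and Warmuth, 1986), and prediction with abstention (Li et al., 2008). Wiener et al. (2015) use compression to bound the mass of a region of uncertainty. Our slope estimate uses kernels as in Polyak and Tsybakov (1990).

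*Organization.* Section 2 describes the policy. Section 3 states the assumptions and results, and Section 4 gives examples. The supplementary material contains all proofs.

## 2 Batched Learning and Decision

The policy keeps, for every context, a center $\bar p_j(x)$ and a radius $r_j(x)$ that bounds its distance from $p^*(x)$. It draws prices uniformly from the window

$$W_j(x)=[\bar p_j(x)-4r_j(x),\ \bar p_j(x)+4r_j(x)].$$

When a drawn price falls outside $[0,1]$, the policy posts the nearest point of $[0,1]$. This almost surely leaves the outcome unchanged, so $\mathbb E[y\mid x,p]=S(p-\mu(x))$ for every drawn $p\in\mathbb R$. Write $\ell=\log T$.

> **Algorithm 1: Batched window pricing**
>
> **Input:** $T$, $M$, and the class parameters $(d,\beta,m,L,c_0)$.
>
> Replace $M$ by $M\wedge\bar M$, where $\bar M=\lceil\log\log T/\log(1/\gamma)\rceil$. Set
> $$R=T^{\rho_M},\quad n_0=1,\quad n_j=\lceil Rn_{j-1}^\gamma\rceil,\quad \delta_j=n_j^{-\gamma/2}\vee R^{-\gamma_0/2},\quad \bar p_0\equiv0,\quad r_0\equiv1.$$
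> For $j=1,2,\dots$, until $T$ customers have been served:
>
> 1. *Block 1.* Serve $n_j$ customers with prices uniform on $W_{j-1}(x)$.
> 2. *Block 2.* Serve $n_1$ customers with prices uniform on $[-4,4]$.
> 3. *Block 3.* Serve $n_j$ customers with prices uniform on $W_{j-1}(x)$.
> 4. *End of batch.* Estimate $\mu$ from Block 1, $S$ from Block 2, and $f$ from Block 3. Then update the windows.

The *levels* of batch $j$ are the numbers $s=2^{-k}\ge\delta_j$ with integer $k\ge1$. Each level is a target accuracy.

### 2.1 Mean Utility Function Estimation

**Selecting sample points.** Suppose we are given disjoint cells of contexts, a feature map $\Phi$ into $\mathbb R^D$ with first coordinate one, and an integer $N$. In each cell, repeat the following $N$ times, or until no sample point remains. Among the points not yet selected, select a subset whose features form a basis of maximal volume for the span of all their features.

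Let $I$ be the set of indices selected in a cell, so $|I|\le ND$. Call a context $x$ in that cell *covered* if there are weights with

$$\Phi(x)=\sum_{i\in I}w_i\Phi(x_i),\qquad |w_i|\le1/N.\tag{2}$$

Such weights satisfy $\|w\|_1\le D$ and $\|w\|_2^2\le D/N$. Selection depends on the contexts of the block, but not on its prices or outcomes.

**The population equation.** In Block 1, $\mathbb E[y\mid x]=\lambda_x(\mu(x))$, where

$$\lambda_x(u)=\begin{cases}(u+4)/8,& r_{j-1}(x)=1,\\[2pt] \dfrac1{|W_{j-1}(x)|}\displaystyle\int_{W_{j-1}(x)}S(p-u)\,dp,&\text{otherwise.}\end{cases}$$

The first case is the uniform-price identity used by Fan, Guo and Yu (2024) and Chen et al. (2024). Define $\hat\lambda_x$ by replacing $S$ with the previous batch's estimate $\hat S_{j-1}$. No such estimate is needed when $j=1$.

**The estimator.** For each level $s$, divide $[0,1]^d$ into $\lceil s^{-1/\beta}\rceil^d$ equal cubes. Apply the selection rule to Block 1, with the monomials of degree less than $\beta$ as features and $N=\lceil\ell/s^2\rceil$.

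In each cube let $\Theta$ be the set of polynomials of degree less than $\beta$ whose coefficients about the cube's center lie in $T^{-1}\mathbb Z\cap[-L-1,L+1]$. Compute

$$\hat\theta\in\arg\min_{\theta\in\Theta}\sum_{i\in I}\big(y_i-\hat\lambda_{x_i}(\theta(x_i))\big)^2.$$

Let $\sigma_j(x)$ be the smallest level at which $x$ is covered. Let $\hat\mu_j(x)$ be the corresponding $\hat\theta(x)$, projected onto $[0,1]$. If $x$ is covered at no level, set $\sigma_j(x)=1$ and $\hat\mu_j(x)=0$.

### 2.2 Noise Distribution Estimation

Fix a $C^\infty$ kernel $K$ supported in $[-1,1]$, with $\int K=1$ and $\int u^kK(u)\,du=0$ for integers $1\le k<m$.

**The survival function.** With $b_0=n_1^{-1/(2m+1)}$, compute from Block 2

$$\tilde S(z)=\frac8{n_1b_0}\sum_i y_iK\Big(\frac{p_i-\hat\mu_j(x_i)-z}{b_0}\Big),\qquad \hat\Delta=\frac1{n_1}\sum_i\big(8y_i-4-\hat\mu_j(x_i)\big).$$

Project $\hat\Delta$ onto $[-1,1]$. Set $\hat S_j(z)=\tilde S(z+\hat\Delta)$ for $|z|\le1$, $\hat S_j(z)=1$ for $z<-1$, and $\hat S_j(z)=0$ for $z>1$. The shift removes the first-order effect of the error in $\hat\mu_j$.

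**The density.** Fix a value $r$ of $r_{j-1}$ and a level $s<r$. Call $x$ *eligible* if $r_{j-1}(x)=r$ and $\sigma_j(x)\le s$. Put

$$b=s^{1/(m-1)},\qquad a=r\wedge b,\qquad N=\lceil\ell r/(a^3s^2)\rceil.$$

Let $\zeta(x)$ be a point of $r\mathbb Z$ nearest to $\bar p_{j-1}(x)-\hat\mu_j(x)$. Group the eligible contexts into cells according to the interval $[kb,(k+1)b)$, $k\in\mathbb Z$, that contains $\zeta(x)$.

Apply the selection rule to Block 3, with the powers of $\zeta(x)$ of degree less than $m-1$ as features. For covered $x$, choose weights in (2) that depend on $x$ only through $\zeta(x)$. For $|p-\bar p_{j-1}(x)|\le2r$, define

$$\hat f(x,p)=\sum_{i\in I}w_iY_i\big(p-\hat\mu_j(x)-\zeta(x)\big),\qquad Y_i(\tau)=\frac{8r}{a^2}\,y_i\,K'\Big(\frac{p_i-\hat\mu_j(x_i)-\zeta(x_i)-\tau}{a}\Big).$$

This estimates $f(p-\mu(x))$. The estimated marginal revenue is

$$\hat G(x,p)=\hat S_j(p-\hat\mu_j(x))-p\hat f(x,p).$$

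### 2.3 Updating the Price Windows

Let $\eta_0=c_0/(2L)$, and let $r_*$ be the largest power of two not exceeding $\eta_0/10$. Let $C_2$ be the constant in (C.4), which depends only on the class parameters and $K$. Let $H\ge2$ be a power of two with $c_0^2(H-1)>4C_2$.

Write $r=r_{j-1}(x)$. A level $s$ is *admissible* for $x$ if $Hs\le(r/2)\wedge r_*$ and $x$ is eligible and covered for the pair $(r,s)$. At the smallest admissible level, look for $p\in T^{-1}\mathbb Z\cap[0,1]$ such that

$$|p-\bar p_{j-1}(x)|\le3r/2,\qquad \hat G(x,p-Hs)>C_2s,\qquad \hat G(x,p+Hs)<-C_2s.\tag{3}$$

Set $\bar p_j(x)$ to the smallest such $p$, and set $r_j(x)=Hs$. If there is no admissible level or no such $p$, keep the old center and radius.

By construction $r_j(x)$ is a power of two and is at least $\delta_j$. Either it is at most $r_*$, or the window is still $[-4,4]$.

## 3 Theoretical Guarantees

For $\alpha>0$ and $L\ge1$, let $\mathcal H(\alpha,L)$ be the class of functions whose derivatives up to order $k=\lceil\alpha\rceil-1$ are bounded by $L$ and whose order-$k$ derivatives are $(\alpha-k)$-Hölder with constant $L$.

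**Assumption 1 (Contexts and utility).** $P$ is any distribution on $[0,1]^d$, and $\mu\in\mathcal H(\beta,L)$ for some $\beta>0$. For every $x$, $\mu(x)+\varepsilon_t\in[0,1]$ almost surely.

**Assumption 2 (Noise).** $\mathbb E\varepsilon_t=0$, and $F\in\mathcal H(m,L)$ on $\mathbb R$ for some real $m\ge2$.

**Assumption 3 (Regularity).** The set $\{f>0\}$ is an interval. On it, the virtual valuation $\phi(z)=z-S(z)/f(z)$ satisfies $\phi(z')-\phi(z)\ge c_0(z'-z)$ for $z<z'$, where $0<c_0\le1$. For every $x$ there is $z^*(x)$ with $\phi(z^*(x))=-\mu(x)$ and $f(z^*(x))\ge c_0$.

Assumption 3 is the regularity condition of Chen et al. together with their lower bound on the density at optimal prices. It gives $p^*(x)=\mu(x)+z^*(x)$. Throughout, $c$ and $C$ denote positive constants that depend only on $(d,\beta,m,L,c_0)$ and the fixed kernel.

### 3.1 Statistical Convergence Rates

The first result explains why no density assumption is needed.

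**Lemma 1.** *Apply the selection rule to $n\le T$ i.i.d. contexts with $J$ fixed cells, where $T\ge3$. With probability at least $1-T^{-3}$, the contexts that lie in some cell but are not covered have $P$-measure at most $10JND\ell/n$.*

**Theorem 1.** *Suppose Assumptions 1–3 hold and $T\ge C$. With probability at least $1-1/T$, the following hold after every batch $j$ that ends before time $T$:*

1. *$|\hat\mu_j-\mu|\le C\sigma_j$ everywhere, and $P(\sigma_j>s)\le C\ell^2\delta_j^2/s^2$ at every level $s$.*
2. *$\|\hat S_j-S\|_\infty\le\delta_{j+1}$.*
3. *$|\bar p_j-p^*|\le r_j$ everywhere, and $\int r_j^2\,dP\le C\ell^4\delta_j^2$.*

Part 2 drives the iteration. Although Block 2 never grows, its estimate of $S$ is already as accurate as the *next* batch requires.

### 3.2 Regret Analysis

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, for all $M\ge2$ and $T\ge16$, Algorithm 1 uses at most $M$ batches and satisfies*

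$$\mathrm{Reg}(T)\le C(\log T)^5\,T^{\rho_M}.$$

**Theorem 3 (Lower bound).** *There is $L_0=L_0(d,\beta,m)$ such that the following hold for $L\ge L_0$, $M\ge2$ and $T\ge16$.*

*(a) For every $M$-batch policy, some instance satisfying Assumptions 1–3 with uniform $P$ has*

$$\mathrm{Reg}(T)\ge c\,(M\wedge\log\log T)^{-C}\,T^{(1-\gamma)/(1-\gamma^M)}.$$

*(b) For every policy, some instance satisfying Assumptions 1–3 with finitely supported $P$ has*

$$\mathrm{Reg}(T)\ge c\,T^{(2m-1)/(4m-3)}.$$

*If $\beta\le m$, the instance in (b) can instead be chosen with uniform $P$.*

**Corollary 4 (Number of batches).** *Consider the class defined by Assumptions 1–3 with $L\ge L_0$. The minimax regret of unrestricted policies is $T^{\rho_\infty}$ up to logarithmic factors.*

*(a) If $m>2$ and $d<\beta(2m-1)/(m-1)$, the smallest fixed number of batches that attains this rate is*

$$M^*=\min\{M:\gamma+\dots+\gamma^{M-1}\ge\gamma_0\},\qquad 3\le M^*<\infty.$$

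*If also $d\le3\beta/(m-1)$, then $M^*=3$ exactly when $m\ge5/2$.*

*(b) Otherwise, $(1+o(1))\log\log T/\log(1/\gamma)$ batches are necessary and sufficient to attain this rate up to a power of $\log T$.*

**Remark 1.** The two terms inside the minimum in (1) reflect different constraints. A batch of $n$ customers yields squared price error about $n^{-\gamma}$, so the next batch can serve about $Rn^\gamma$ customers at regret $R$. This produces the geometric sum. Separately, a regret of $R$ limits the total squared price variation to order $R$. That limits the squared accuracy of the demand slope to $R^{-\gamma_0}$, however many batches are used.

**Remark 2.** Chen et al. argue in a remark that their policy is optimal among plug-in rules because its estimators are rate optimal. Theorem 3(a) proves optimality of the exponent $\rho_2$ among all two-batch policies, and Theorem 2 shows that this is as far as the optimality extends. Their additional term $7/13$ is unnecessary even with two batches.

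Our index $m$ is the one that appears in their rates. One of their assumptions is phrased with a Lipschitz $m$-th derivative. Under that reading, the index in our theorems should be $m+1$.

**Remark 3.** For uniform contexts, the bounds match whenever $\beta\le m$ or $\gamma+\dots+\gamma^{M-1}\le\gamma_0$. This includes every case with $M=2$ or $m=2$. In the remaining case our matching lower bound uses discrete contexts, and we do not determine the rate for uniform contexts.

## 4 Examples

Table 2 evaluates (1). Every row has $\beta\le m$, so the exponents $\rho_M$ are also exact for uniform contexts. The first row has the dimension and noise smoothness used in the simulations of Chen et al.

| $(\beta,m,d)$ | Fan et al. (2026) | $\rho_2$ | $\rho_3$ | $\rho_4$ | $\rho_\infty$ | Batches needed |
|---|---|---|---|---|---|---|
| $(2,2,3)$ | $7/11$ | $5/7$ | $25/39$ | $125/203$ | $3/5$ | order $\log\log T$ |
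| $(2,4,4)$ | $2/3$ | $2/3$ | $4/7$ | $7/13$ | $7/13$ | 4 |
| $(4,4,4)$ | $3/5$ | $3/5$ | $7/13$ | $7/13$ | $7/13$ | 3 |
| $(2,4,12)$ | $4/5$ | $4/5$ | $16/21$ | $64/85$ | $3/4$ | order $\log\log T$ |

*Table 2: Regret exponents. In each row $\rho_2$ is the exponent of Chen et al. (2024).*

## 5 Conclusion

Under Assumptions 1–3, the explore-then-commit exponent is the first member of the sequence (1), and each member is minimax for its number of batches. The sequence reaches its limit after finitely many steps exactly when $m>2$ and $d<\beta(2m-1)/(m-1)$. Our policy needs the horizon and the class parameters. We have not optimized its logarithmic factors, its dependence on $d$, or its running time.

---

# Supplementary Material

## A Proofs of the Regret Bounds

We use two further lemmas, proved in Appendix B.

**Lemma 2.** *Under Assumptions 1–3, the following hold for every $x$, with $p^*=p^*(x)$.*

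1. *$(p^*-p)G(x,p)\ge0$ for all real $p$, and $G(x,p^*)=0$.*
2. *If $|p-p^*|\le\eta_0$, then $p\in[0,1]$, $f(p-\mu(x))\ge c_0/2$, and $(p^*-p)G(x,p)\ge c_0^2(p-p^*)^2/2$.*
3. *On $[0,1]$, $G(x,\cdot)$ is $3L$-Lipschitz and*
$$c(p-p^*)^2\le\mathrm{rev}(x,p^*)-\mathrm{rev}(x,p)\le C(p-p^*)^2.$$

The *affinity* of two laws with densities $q,q'$ is $\int\sqrt{qq'}$. The next lemma is a weak form of the subadditivity of Hellinger distance (see Jayram, 2009).

**Lemma 3.** *Run one policy on two instances with the same $P$, and let $\mathbb P,\mathbb P'$ be the resulting laws on $\mathcal F_n$. Let $d_t$ be one minus the affinity between the two laws of $y_t$ given $(x_t,p_t)$. Then*

$$\mathrm{TV}(\mathbb P,\mathbb P')\le4\Big(\mathbb E\sum_{t\le n}d_t\Big)^{1/3}.$$

### A.1 Proof of Theorem 2

We may assume $T\ge C$. For every $M\ge1$,

$$\frac{1-\gamma}{1-\gamma^M}-(1-\gamma)\le\gamma^M.$$

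Since $\gamma^{\bar M}\le1/\ell$, replacing $M$ by $M\wedge\bar M$ increases $T^{\rho_M}$ by a factor of at most $e$. So assume $M\le\bar M$.

By induction $n_j\ge R^{1+\gamma+\dots+\gamma^{j-1}}$. Hence $n_M\ge T$ by (1), and at most $M$ batches are used. Equation (1) also gives $T\le R^{1+\gamma_0}$.

Consider batch $j$, and suppose the conclusions of Theorem 1 hold for the earlier batches. A price from $W_{j-1}(x)$ is within $5r_{j-1}(x)$ of $p^*(x)$, and projection onto $[0,1]$ does not increase this distance. By Lemma 2, Blocks 1 and 3 have expected regret at most

$$C\ell^4\,(2n_j\wedge T)\,\delta_{j-1}^2\le C\ell^4\big(2n_jn_{j-1}^{-\gamma}+TR^{-\gamma_0}\big)\le 5C\ell^4R.$$

This includes $j=1$, where $\delta_0=r_0=1$. Block 2 has regret at most $n_1\le2R$. The failure event of Theorem 1 adds at most one per batch. Summing over at most $\bar M\le C\ell$ batches proves the theorem. ∎

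### A.2 Proof of Theorem 3

*Step 1. A base noise distribution.* Let $f_0$ be the uniform density on $[-1/4,1/4]$ convolved with the density proportional to $\exp\{-1/(1-400z^2)\}$ on $|z|<1/20$. It is symmetric, $C^\infty$, log-concave, and positive exactly on $(-0.3,0.3)$. Log-concavity makes $S_0/f_0$ nonincreasing, so $\phi_0'\ge1$. On $[-0.2,0.2]$,

$$f_0=2,\qquad S_0(z)=\tfrac12-2z,\qquad \phi_0(z)=2z-\tfrac14.$$

For a mean utility $u\in[0.34,0.56]$, the optimal price is therefore $1/8+u/2$. All utilities below take values in this interval.

*Step 2. Two families of instances.* Let $P$ be uniform. Fix positive integers $M_0,\nu_1,\dots,\nu_{M_0}$ and put $h_j=1/(M_0\nu_j)$. Cut $[0,1]^d$ into $M_0$ equal slabs along the first coordinate $x^{(1)}$.

Each slab is divided into cells $Q_k$, and each cell carries a sign $\omega_k\in\{\pm1\}$. Write $j(k)$ for the slab of cell $k$. Let $\kappa>0$ be a small constant depending on $(d,\beta,m)$.

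*Family U.* The cells of slab $j$ are cubes of side $h_j$, with centers $x^k$. Take $\Psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\Psi\le1$ and $\Psi=1$ on $[-\frac14,\frac14]^d$. Use the noise $F_0$ and the utility

$$\mu_\omega(x)=0.45+\kappa\sum_k\omega_kh_{j(k)}^\beta\Psi\big((x-x^k)/h_{j(k)}\big).$$

Put $p^\circ(x)=0.35$ and $\alpha=\beta$.

*Family N.* The cells of slab $j$ are $\nu_j$ slices of width $h_j$ in $x^{(1)}$. Use the utility $\mu_0(x)=0.35+0.2x^{(1)}$, and put

$$p^\circ(x)=0.3+0.1x^{(1)},\qquad z_0(x)=p^\circ(x)-\mu_0(x)\in[-0.15,-0.05],\qquad \alpha=m-1.$$

The interval $I_k=z_0(Q_k)$ has length $b_k=h_{j(k)}/10$; let $z_k$ be its midpoint. Take an odd $\psi\in C_c^\infty((-\frac12,\frac12))$ with $\psi(u)=u$ on $[-\frac14,\frac14]$. Set

$$S_\omega=S_0+g_\omega,\qquad g_\omega(z)=\kappa\sum_k\omega_kb_k^m\psi\big((z-z_k)/b_k\big).$$

The noise still has mean zero, because $\int g_\omega=0$.

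In both families the bumps have disjoint supports, and any two points involve at most two bumps. So the perturbation has Hölder norm at most a constant times $\kappa$. Since $m\ge2$, the same is true of $\|g_\omega'\|_\infty$ and $\|g_\omega''\|_\infty$.

For small $\kappa$ we thus have $|g_\omega|\le0.02$ and, on $[-0.2,0.2]$,

$$f_\omega\ge1,\qquad \phi_\omega'=2+S_\omega f_\omega'/f_\omega^2\ge1.$$

Also $\phi_\omega(-0.16)=-0.57$ and $\phi_\omega(-0.04)=-0.33$, so $z^*\in[-0.16,-0.04]$. Assumptions 1–3 therefore hold when $L\ge L_0$.

Let the *core* $Q_k'$ be the cube or slice concentric with $Q_k$ and one quarter as wide. We claim that

$$\omega_k\big(p_\omega^*(x)-p^\circ(x)\big)\ge c\,h_{j(k)}^\alpha\qquad\text{for }x\in Q_k'.\tag{A.1}$$

For Family U this follows from $p^*_\omega=1/8+\mu_\omega/2$. For Family N, with $z_0=z_0(x)$ and $p^\circ=p^\circ(x)$,

$$\omega_kG_\omega(x,p^\circ)=\omega_k\big[g_\omega(z_0)+p^\circ g_\omega'(z_0)\big]=\kappa b_k^{m-1}(z_0-z_k+p^\circ)\ge\kappa b_k^{m-1}/4.$$

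Parts 1 and 3 of Lemma 2 now give (A.1).

*Step 3. Reduction to testing.* Draw $\omega$ uniformly, and let $\bar{\mathbb P}$ be the mixture law. Write $\omega^{(k)}$ for $\omega$ with sign $k$ flipped. Let $V_{k,\omega}(n)$ be the total variation distance on $\mathcal F_n$ between the instances $\omega$ and $\omega^{(k)}$. Let $V_j(n)$ be its average over $\omega$ and over the cells of slab $j$.

Suppose $n<t$ and $A\in\mathcal F_n$. Suppose also that, on $A$, the price $p_t$ is determined by $\mathcal F_n$ and $x_{n+1},\dots,x_t$. We claim that

$$\text{average regret at time }t\ \ge\ cM_0^{-1}h_j^{2\alpha}\big(\bar{\mathbb P}(A)-V_j(n)\big).\tag{A.2}$$

For a cell $k$ of slab $j$, define

$$E_\pm=A\cap\{x_t\in Q_k'\}\cap\{\pm(p_t-p^\circ(x_t))\le0\}.$$

By (A.1) and Lemma 2, the loss under $\omega$ is at least $ch_j^{2\alpha}$ on $E_{\omega_k}$. The union of $E_+$ and $E_-$ is $A\cap\{x_t\in Q_k'\}$. The contexts after time $n$ are independent of $\mathcal F_n$ and have the same law in all instances. Hence

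$$\mathbb P_\omega(E_{\omega_k})+\mathbb P_{\omega^{(k)}}(E_{-\omega_k})\ge P(Q_k')\big(\mathbb P_\omega(A)-V_{k,\omega}(n)\big).$$

The cores of slab $j$ have equal masses, with total at least $c/M_0$. Averaging over $\omega$ and summing over $k$ proves (A.2).

Let $d_{t,k}$ be the quantity in Lemma 3 for the pair $\omega,\omega^{(k)}$. By that lemma and Jensen's inequality,

$$V_j(n)^3\le64\ \operatorname*{avg}_{\omega,k}\ \mathbb E_\omega\sum_{t\le n}d_{t,k}.\tag{A.3}$$

A nonnegative function $g$ on $\mathbb R$ satisfies $g'^2\le2\|g''\|_\infty g$. So $\sqrt{F_0}$ and $\sqrt{S_0}$ are Lipschitz, and in Family U

$$d_{t,k}\le Ch_j^{2\beta}\mathbf 1\{x_t\in Q_k\}.$$

In Family N the purchase probabilities differ only when $p_t-\mu_0(x_t)\in I_k$, and then both lie in $[0.5,0.9]$. The $I_k$ are disjoint, so the sum of $d_{t,k}$ over slab $j$ is at most $Ch_j^{2m}$.

The right side of (A.3) is thus at most $Cnh_j^{2\beta+d}$ in Family U and $CM_0nh_j^{2m+1}$ in Family N. Use Family U if $\gamma=\gamma_\mu$ and Family N otherwise. In either case, for a constant $C_3\ge1$,

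$$V_j(n)^3\le C_3M_0\,n\,h_j^{2\alpha/\gamma}.\tag{A.4}$$

*Step 4. Proof of (a).* First take $M_0=1$ and $\nu_1=\lceil(8C_3T)^{\gamma/(2\alpha)}\rceil$, so that $V_1(T)\le1/2$. Apply (A.2) at every $t$, with $n=t-1$ and $A$ the whole space. Every policy then has regret at least $cT^{1-\gamma}$ on some instance.

Put $R_0=T^{(1-\gamma)/(1-\gamma^M)}$. If $R_0^{\gamma^{M-1}}<4$, then $R_0=T^{1-\gamma}R_0^{\gamma^M}\le4T^{1-\gamma}$, and we are done.

Otherwise $M\le C\log\log T$. Define $T_0=0$ and $T_j=R_0^{1+\gamma+\dots+\gamma^{j-1}}$. Then $T_M=T$, $T_1\ge4$ and $T_j\ge4T_{j-1}$. Take

$$M_0=M,\qquad \nu_j=\Big\lceil\big(8C_3M^4(T_{j-1}\vee1)\big)^{\gamma/(2\alpha)}\Big\rceil.$$

By (A.4), $V_j(\lfloor T_{j-1}\rfloor)\le1/(2M)$. Also $h_j^{2\alpha}\ge cM^{-C}(T_{j-1}\vee1)^{-\gamma}$.

Let $A_j$ be the event that $j\ge1$ is the first index with $t_j\ge T_j$. These $M$ events partition the sample space, so $\bar{\mathbb P}(A_j)\ge1/M$ for some $j$.

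On $A_j$ we have $t_{j-1}\le T_{j-1}$, and $t_1,\dots,t_j$ are determined by time $t_{j-1}$. Thus $A_j\in\mathcal F_n$ for $n=\lfloor T_{j-1}\rfloor$. On this event every integer $t\in(T_{j-1},T_j]$ belongs to batch $j$, so (A.2) applies to it. There are at least $T_j/2$ such integers. The average regret is therefore at least

$$cM^{-C}\,T_j\,(T_{j-1}\vee1)^{-\gamma}=cM^{-C}R_0.$$

This proves (a).

*Step 5. Proof of (b).* Use the noise laws of Family N with $M_0=1$, $\nu_1=\nu$ and $b=1/(10\nu)$. If $\beta\le m$, keep $P$ uniform and use the utility

$$\mu_\omega(x)=\mu_0(x)-\tfrac12g_\omega(z_0(x)).\tag{A.5}$$

This perturbation has $\beta$-Hölder norm at most a constant times $\kappa b^{m-\beta}$, so Assumptions 1–3 still hold.

For general $\beta$, use the utility $\mu_0$ and let $P$ be uniform on the $\nu$ centers of the slices. Since $g_\omega(z_k)=0$, (A.5) holds on the support of $P$. The following argument covers both choices.

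If $|p-p^\circ|\le0.03$, linearity of $S_0$ shows that the purchase probability is

$$S_0(p-\mu_0)+g_\omega(p-\mu_\omega)-g_\omega(z_0)\in[0.5,0.9].\tag{A.6}$$

For $x\in Q_k'$, the point $z'=p^\circ-\mu_\omega$ is within $b/8$ of $z_0$, hence within $b/4$ of $z_k$. Therefore

$$\omega_kG_\omega(x,p^\circ)=\kappa b^{m-1}(z'-z_0+p^\circ)\ge\kappa b^{m-1}/4.$$

So (A.1) and (A.2) remain valid. Moreover $|p^*_\omega-p^\circ|\le Cb^{m-1}$, because $|\phi_\omega-\phi_0|\le Cb^{m-1}$, $|\mu_\omega-\mu_0|\le Cb^m$ and $\phi_\omega'\ge1$.

Flipping $\omega_k$ affects the purchase probability only if $z_0(x)\in I_k$ or $p-\mu_\omega(x)\in I_k$. At most two values of $k$ qualify. For each, consider two cases.

- If $|p-p^\circ|\le0.03$, use (A.6) and the fact that $g_\omega$ is $Cb^{m-1}$-Lipschitz. The probability changes by at most $Cb^{m-1}(|p-p^\circ|+b^m)$.
- If $|p-p^\circ|>0.03$, change the utility and the noise law one at a time. The bounds of Step 3 and the triangle inequality for Hellinger distance give $d_{t,k}\le Cb^{2m}$.

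In both cases,

$$\sum_kd_{t,k}\le Cb^{2m-2}\big[(p_t-p_\omega^*(x_t))^2+b^{2m-2}\big].$$

Suppose every instance has regret at most $Tb^{2m-2}$. Lemma 2 and (A.3) then give

$$V_1(T)^3\le C\nu^{-1}Tb^{4m-4}\le C_4T\nu^{-(4m-3)}.$$

Choose $\nu=\lceil(8C_4T)^{1/(4m-3)}\rceil$, so that $V_1(T)\le1/2$. By (A.2) with $n=t-1$, the average regret is at least $cTb^{2m-2}$.

Whether or not the supposition holds, some instance therefore has regret at least $cTb^{2m-2}\ge cT^{(2m-1)/(4m-3)}$. ∎

### A.3 Proof of Corollary 4

We have $1-\gamma=\frac d{d+2\beta}\vee\frac3{2m+1}$, and $\frac3{2m+1}\le\frac{2m-1}{4m-3}$ because $(m-1)(m-2)\ge0$. So $\rho_M\to\rho_\infty$. Theorems 2 and 3 with $M=T$ give the first statement.

By (1), some finite $M$ has $\rho_M=\rho_\infty$ exactly when $\gamma/(1-\gamma)>\gamma_0$. This means $2\beta/d>\gamma_0$ and $2(m-1)/3>\gamma_0$, which is the condition in (a). Since $\gamma<\gamma_0$, we have $M^*\ge3$. If $d\le3\beta/(m-1)$, then $\gamma=\gamma_F$, and $\gamma+\gamma^2\ge\gamma_0$ reduces to

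$$(4m-1)(2m-1)\ge(2m+1)^2,$$

that is, $m\ge5/2$.

In case (b), $\rho_\infty=1-\gamma$ and $\rho_M-\rho_\infty\ge(1-\gamma)\gamma^M$. By Theorem 3(a), regret within a power of $\log T$ of $T^{\rho_\infty}$ requires $\gamma^M=O(\log\log T/\log T)$. This gives necessity. Theorem 2 with $M=\bar M$ gives sufficiency. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

Consider a sample point that lies in a cell and is never selected. It was available in all $N$ rounds for that cell. By Cramer's rule and maximality of volume, its feature vector is a combination of each selected basis with coefficients in $[-1,1]$. The bases use disjoint indices, so averaging these $N$ representations gives (2). Every such point is therefore covered.

Put $k=JND$ and $\theta=10k\ell/n$. We may assume $\theta<1$, so $k\le n/2$.

For a fixed index set $I$ of size at most $k$, let $U_I$ be the uncovered set that results from selecting $I$. It depends only on $(x_i)_{i\in I}$. The probability that $P(U_I)>\theta$ while no other sample point falls in $U_I$ is at most

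$$(1-\theta)^{n-k}\le T^{-5k}.$$

There are at most $(n+1)^k\le T^{2k}$ such index sets. A union bound completes the proof. ∎

### B.2 Proof of Lemma 2

Write $z=p-\mu(x)$. To the left of the interval $\{f>0\}$ we have $G=1$, and to its right $G=0$. On the interval,

$$G(x,p)=-f(z)\big(\phi(z)-\phi(z^*(x))\big).$$

This gives Part 1.

The density $f$ is $L$-Lipschitz, so $f\ge c_0/2$ within $\eta_0$ of $z^*(x)$. The corresponding prices lie in the support of the valuation, hence in $[0,1]$. The display then gives Part 2.

The Lipschitz bound in Part 3 follows because $f$ is bounded by $L$ and is $L$-Lipschitz. Integrating $G$ shows that the revenue loss is at most $\frac{3L}2(p-p^*)^2$ and at least $\frac{c_0^2}4(|p-p^*|\wedge\eta_0)^2$. Since $|p-p^*|\le1$, Part 3 follows. ∎

### B.3 Proof of Lemma 3

Fix $\theta\in(0,1]$ and let $\Sigma_t=d_1+\dots+d_t$, which is known before $y_t$ is drawn. Define a third law $\mathbb Q$ that draws $y_t$ as $\mathbb P'$ does while $\Sigma_t\le\theta$, and as $\mathbb P$ does afterwards.

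Along every path, the one-step affinity deficits between $\mathbb P$ and $\mathbb Q$ sum to at most $\theta$. Backward induction, using $(1-u)(1-v)\ge1-u-v$, shows that their affinity is at least $1-\theta$. Hence $\mathrm{TV}(\mathbb P,\mathbb Q)\le\sqrt{2\theta}$.

The laws $\mathbb Q$ and $\mathbb P'$ agree until $\Sigma_t$ exceeds $\theta$. Thus

$$\mathrm{TV}(\mathbb Q,\mathbb P')\le\mathbb Q(\Sigma_n>\theta)\le\mathbb P(\Sigma_n>\theta)+\sqrt{2\theta}.$$

By Markov's inequality, $\mathrm{TV}(\mathbb P,\mathbb P')\le2\sqrt{2\theta}+\mathbb E\Sigma_n/\theta$. Take $\theta=(\mathbb E\Sigma_n)^{2/3}$. If this exceeds one the claim is trivial, and if it is zero let $\theta\downarrow0$. ∎

## C Proof of the Convergence Rates (Theorem 1)

We have $T^{1/2}\le R\le T$, and $n_j$ is nondecreasing. For $j\ge1$,

$$T^{-1/2}\le\delta_j\le R^{-\gamma/2},\qquad n_j\delta_{j-1}^2\ge R,\qquad \delta_j^2/\delta_{j+1}\le2R^{-\gamma(1-\gamma)/2}.\tag{C.1}$$

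The last inequality is immediate if $\delta_j=R^{-\gamma_0/2}$. Otherwise it follows from $n_{j+1}\le2Rn_j^\gamma$ and $n_j\ge R$. Since $\gamma,\gamma_0<1$, every level $s$ satisfies

$$\frac{s^{-2/\gamma}}{n_j}\le\frac{\delta_j^2}{s^2},\qquad \frac{s^{-2/\gamma_0}}{R}\le\frac{\delta_j^2}{s^2}.\tag{C.2}$$

We argue by induction on $j$. Condition on the earlier batches, and assume the theorem's conclusions for them. For $j=1$ we need only $|\bar p_0-p^*|\le1=r_0$. When analyzing a block, we also condition on the preceding blocks.

Each concentration inequality below is applied to polynomially many events in $T$. Its constant is chosen so that their union has probability at most $T^{-3}$. There are $O(\ell^2)$ such applications per batch, including those of Lemma 1. The total failure probability is thus at most $1/T$ for $T\ge C$. No constant below depends on $j$.

*Step 1. The mean utility.* If $r_{j-1}(x)\ne1$, every price $p\in W_{j-1}(x)$ is within $5r_*\le\eta_0/2$ of $p^*(x)$. By Lemma 2, $f\ge c_0/2$ within $\eta_0/2$ of $p-\mu(x)$. Since $S$ is monotone,

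$$|\lambda_x(u)-\lambda_x(\mu(x))|\ge\tfrac{c_0}2\big(|u-\mu(x)|\wedge\tfrac{\eta_0}2\big).$$

The polynomials in $\Theta$ are uniformly bounded. So, for either form of the link and all values $u$ that these polynomials take,

$$c|u-\mu(x)|\le|\lambda_x(u)-\lambda_x(\mu(x))|\le C|u-\mu(x)|.\tag{C.3}$$

Fix a level $s$ and a cube. By induction $\|\hat\lambda_x-\lambda_x\|_\infty\le\delta_j\le s$. Rounding the Taylor polynomial of $\mu$ gives $\theta^\circ\in\Theta$ with $|\theta^\circ-\mu|\le Cs$ on the cube. Also $\log|\Theta|\le C\ell$.

Define vectors indexed by $I$:

$$u=\big(\lambda_{x_i}(\mu(x_i))\big)_i,\qquad u_\theta=\big(\hat\lambda_{x_i}(\theta(x_i))\big)_i,\qquad \xi=(y_i)_i-u.$$

Given the contexts, the entries of $\xi$ are independent, centered and bounded. Hoeffding's inequality gives

$$\langle\xi,u_\theta-u_{\theta^\circ}\rangle\le C\sqrt\ell\,\|u_\theta-u_{\theta^\circ}\|_2\qquad\text{for all }\theta\in\Theta.$$

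Put $A=\|u_{\hat\theta}-u\|_2$ and $A_0=\|u_{\theta^\circ}-u\|_2\le Cs\sqrt N$. Optimality of $\hat\theta$ implies $A^2\le A_0^2+C\sqrt\ell(A+A_0)$. Hence

$$A\le A_0+C\sqrt\ell\le Cs\sqrt N.$$

By (C.3) and the triangle inequality, $\sum_{i\in I}(\hat\theta-\theta^\circ)^2(x_i)\le Cs^2N$. For a covered $x$, apply (2) to the polynomial $\hat\theta-\theta^\circ$. By Cauchy–Schwarz,

$$|\hat\theta(x)-\theta^\circ(x)|\le\sqrt{D/N}\cdot Cs\sqrt N\le Cs.$$

This proves $|\hat\mu_j-\mu|\le C\sigma_j$; the bound is trivial where $\sigma_j=1$. Lemma 1, the inequality $2+d/\beta\le2/\gamma$, and (C.2) give

$$P(\sigma_j>s)\le C\ell^2s^{-2-d/\beta}/n_j\le C\ell^2\delta_j^2/s^2.$$

This proves Part 1. Summing over the $O(\ell)$ levels also yields $\int(\hat\mu_j-\mu)^2dP\le C\ell^3\delta_j^2$.

*Step 2. The survival function.* Let $e=\mu-\hat\mu_j$ and $\Delta=\int e\,dP\in[-1,1]$. By the uniform-price identity and Hoeffding's inequality, $|\hat\Delta-\Delta|\le C\sqrt{\ell/n_1}$.

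For $|z|\le2$ and $|u|\le1$, the price $\hat\mu_j(x)+z+b_0u$ lies in $[-4,4]$. Hence

$$\mathbb E\tilde S(z)=\iint K(u)S(z+b_0u-e(x))\,du\,dP(x)=S(z-\Delta)+O\Big(b_0^m+\int e^2dP\Big).$$

The second equality uses the vanishing moments of $K$, followed by a first-order expansion about $z-\Delta$. The linear term integrates to zero, and $S'$ is Lipschitz.

Each summand of $\tilde S$ has size and variance at most $C/b_0$. Bernstein's inequality on a grid of polynomial size, together with the Lipschitz continuity of $K$, gives

$$\sup_{|z|\le2}|\tilde S(z)-\mathbb E\tilde S(z)|\le C\sqrt{\ell/(n_1b_0)}.$$

The noise is supported in $[-1,1]$, so $\hat S_j=S$ outside that interval. Altogether,

$$\|\hat S_j-S\|_\infty\le C\big(\sqrt\ell\,R^{-m/(2m+1)}+\ell^3\delta_j^2\big).$$

Both terms are polynomially smaller than $\delta_{j+1}$. For the first, $\frac m{2m+1}>\frac{m-1}{2m-1}=\gamma_0/2$. For the second, use (C.1). This proves Part 2 for $T\ge C$.

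*Step 3. The marginal revenue.* Fix a pair $(r,s)$. The arguments $\tau$ used in $\hat f$ satisfy $|\tau|\le5r/2$. For eligible $x_i$ and $|u|\le1$, the price $\hat\mu_j(x_i)+\zeta(x_i)+\tau+au$ is within $r/2+5r/2+r=4r$ of $\bar p_{j-1}(x_i)$. It therefore lies in the window.

Integration by parts gives

$$\mathbb E[Y_i(\tau)\mid x_i]=\int K(u)f\big(\zeta(x_i)+\tau-e(x_i)+au\big)\,du=f(\zeta(x_i)+\tau)+O(s),$$

because $a^{m-1}\le s$ and $|e(x_i)|\le Cs$.

Let $x$ be covered. Within its cell, $f(\cdot+\tau)$ differs from its Taylor polynomial at $\zeta(x)$, of degree less than $m-1$, by at most $Cb^{m-1}=Cs$. The weights reproduce this polynomial and satisfy $\|w\|_1\le D$. Hence

$$\Big|\sum_{i\in I}w_i\,\mathbb E[Y_i(\tau)\mid x_i]-f(\zeta(x)+\tau)\Big|\le Cs.$$

Next, $|Y_i(\tau)|\le Cr/a^2$ and $\mathrm{Var}(Y_i(\tau)\mid x_i)\le Cr/a^3$. By the choice of $N$, the weighted sum has conditional variance at most $Cs^2/\ell$, and each summand has size at most $Cs^2/\ell$. Bernstein's inequality bounds its deviation by $Cs$.

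This bound can be made uniform. The weights depend only on $\zeta(x)$, which takes at most $4/r$ values. The sum is $CT^3$-Lipschitz in $\tau$, since $a\ge s\ge1/T$, so a grid of polynomial size suffices.

Now use $|e(x)|\le Cs$ and Part 2. There is a constant $C_2$, independent of $H$, such that

$$|\hat G(x,p)-G(x,p)|\le C_2s\quad\text{for all covered }x\text{ and }|p-\bar p_{j-1}(x)|\le2r.\tag{C.4}$$

Since $\zeta(x)\in r\mathbb Z\cap[-3/2,3/2]$, there are at most $5/(r\vee b)$ cells. Note that $a(r\vee b)=rb$. By Lemma 1, the eligible contexts that are not covered have measure at most

$$\frac{C\ell^2}{n_ja^2bs^2}\le C\ell^2\Big(\frac{s^{-2/\gamma_F}}{n_j}+\frac{s^{-2/\gamma_0}}{n_jr^2}\Big)\le C\ell^2\frac{\delta_j^2}{s^2}.\tag{C.5}$$

The first inequality uses $a^{-2}\le b^{-2}+r^{-2}$. The second uses $r\ge\delta_{j-1}$, (C.1) and (C.2).

*Step 4. The windows.* Let $s$ be the smallest admissible level for $x$. If $p$ satisfies (3), then $p\pm Hs$ lie within $2r$ of $\bar p_{j-1}(x)$. By (C.4),

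$$G(x,p-Hs)>0>G(x,p+Hs).$$

Lemma 2 then gives $|p-p^*(x)|<Hs$, so the new radius is valid.

Such a $p$ exists. Take a grid point of $[0,1]$ within $1/T\le s$ of $p^*(x)$. It is within $r+s\le3r/2$ of $\bar p_{j-1}(x)$. Since $(H+1)s\le\eta_0$, Lemma 2 gives

$$G(x,p-Hs)\ge c_0^2(H-1)s/2>2C_2s,$$

and likewise $G(x,p+Hs)<-2C_2s$. By (C.4), this point satisfies (3).

Finally, fix any level $s$ with $Hs\le r_*$, and suppose $r_j(x)>Hs$. Radii are nonincreasing powers of two, so $r_{j-1}(x)\ge2Hs$. The level $s$ cannot be admissible for $x$. Thus either $\sigma_j(x)>s$, or $x$ is eligible but uncovered for one of the $O(\ell)$ values of $r$. Part 1 and (C.5) give

$$P(r_j>Hs)\le C\ell^3\delta_j^2/s^2.$$

For $T\ge C$, the number $r_*/H$ is a level, and the smallest level is at most $2\delta_j$. Therefore

$$\int r_j^2\,dP\le4H^2\delta_j^2+\sum_{s:\,Hs\le r_*}4H^2s^2\,P(r_j>Hs)+P(r_j>r_*)\le C\ell^4\delta_j^2.$$

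This proves Part 3 and completes the induction. ∎
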